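\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\val}{\operatorname{val}}

\title{An optimal anti-incursion algorithm from a constant number of observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A cop walks on a connected $n$-vertex graph while a gambler reappears on every turn at a random vertex, drawn from a fixed distribution. Komarov and Winkler proved that the expected capture time under optimal play is exactly $n$ if the cop knows the distribution. How many past positions of the gambler must she see to get the same guarantee without knowing it?

The best previous result used $\omega(n^{2})$ observations to obtain $(1+o(1))n$. We prove that $100$ observations give exactly $n$ on every connected graph, when the cop picks her starting vertex in advance and may move on the first turn. One observation is not enough, even asymptotically. From an arbitrary starting vertex, $t\ge 2$ observations give at most $n+\frac12+\frac{n}{e\,(t-1)!}$.
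\end{abstract}

\section{Introduction}

The game of cop versus gambler \cite{KW} is a relative of cops and robbers \cite{NW,Q}. It models a program that moves through linked ports in order to intercept an enemy's packets. The cop first occupies a vertex of a connected graph $G$ on $V=\{1,\ldots,n\}$. The gambler sees this vertex and chooses a distribution $p=(p_{1},\ldots,p_{n})$. On each turn the cop crosses an edge or stays where she is, and at the same time the gambler appears, unseen, at an independent sample from $p$. The capture time $C$ is the number of the first turn on which they meet.

A gambler who uses the uniform distribution has $E(C)=n$ whatever the cop does. Komarov and Winkler \cite{KW} showed that a cop who is told $p$ can always achieve $E(C)\le n$. For a cop who is told nothing, they proved an upper bound of about $1.97n$, which Geneson \cite{G} lowered to about $1.95n$. Some loss is unavoidable, since the cycle already requires about $1.082n$ \cite{KT}.

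A real program is unlikely to know $p$, but it may have a record of earlier attacks. Geneson, Quines, Slettnes and Tsai \cite{GQST} therefore introduced the \emph{$t$-observed gambler}. After the starting vertex and $p$ have been chosen, and before the first turn, the cop is shown independent samples $X_{1},\ldots,X_{t}$ from $p$. We write $\val_{t}(G)$ for the infimum, over starting vertices and randomized strategies of the cop, of $\sup_{p}E(C)$.

It was proved in \cite{GQST} that one observation gives at most $3n/2$, and that $\omega(n^{2})$ observations give $(1+o(1))n$. The second result comes from estimating $p$ and running the algorithm of Komarov and Winkler on the estimate. The same paper showed that with $o(\sqrt n)$ observations this method takes $(3/2-o(1))n$ turns on the cycle, and left the intermediate range open.

We show that the cop does not need to estimate $p$. In Sections \ref{alg} and \ref{ana}, we prove that
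\[
\val_{t}(G)=n\quad\text{for every connected $n$-vertex graph $G$ and every } t\ge 100.
\]
In Section \ref{few}, we show that this fails for $t=1$, since some trees have $\val_{1}(G)>1.003n$. There we also prove the bound $n+\frac12+\frac{n}{e\,(t-1)!}$ for every $t\ge2$ and every starting vertex. As in \cite{G}, we let the cop move on the first turn. In \cite{GQST} she must spend that turn at her starting vertex. Under that convention our main result places the value between $n$ and $n+1$, and the other two results are unchanged.

Our algorithm is built on one rule: follow the observations down a spanning tree for as long as each is a descendant of the one before, and then wait. Walking down a tree and stopping is the approach of \cite{KW}, and for one observation the rule is the Watch-Move-Wait strategy of \cite{GQST}. The use of a monotone run of samples to generate a new distribution goes back to von Neumann \cite{vN}. An analogous result in another setting is that one sample from each distribution attains the optimal ratio in the classical prophet inequality \cite{RWW}.

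\section{Observed Gambler Pursuit Algorithm}\label{alg}

Let $F$ be a spanning forest of $G$ with one root in each component, such that every root is equal or adjacent to the cop's current position. Write $v\preceq w$ if $v$ lies on the path in $F$ from $w$ to its root, and $v\prec w$ if also $v\neq w$.

The \emph{run rule} $R_{t}$ on $F$ is the following strategy. Let $N\le t$ be the largest index such that
\[
X_{1}\preceq X_{2}\preceq\cdots\preceq X_{N},
\]
and call $Y=X_{N}$ the \emph{target}. The cop spends her next turn at the root of the component of $Y$, walks down to $Y$ at one edge per turn, and stays there.

We will see that with unlimited observations this rule takes exactly $n$ turns on average whenever all $p_{v}$ are positive. Cutting it off after $t$ observations introduces a small error, which can have either sign. To pay for this error, the cop sometimes gives up on a target after a long wait. This helps because a long unsuccessful wait is most likely at a vertex of low probability.

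Suppose that $n\ge4$, and let $T$ be a spanning tree of $G$. The cop starts at a centroid $z$ of $T$, which is a vertex such that every component of $T-z$ has at most $n/2$ vertices. Let $F_{0}$ be obtained from $T$ by deleting the edges at $z$, with $z$ and its neighbors in $T$ as the roots. Every component of $F_{0}$ has at most $n/2$ vertices. For $v\in V$, let $F_{v}$ be the whole tree $T$ rooted at $v$.

Put $L=10n$. The algorithm uses probabilities $\lambda_{1},\ldots,\lambda_{n}$, which depend only on $T$ and $z$ and are chosen in Lemma \ref{tune}.

\begin{enumerate}
\item The cop starts to follow $R_{98}$ on $F_{0}$, using $X_{1},\ldots,X_{98}$.
\item If $X_{1}\preceq X_{2}$, she follows this rule forever. Otherwise her target is $v=X_{1}$, and she tosses a coin that shows heads with probability $\lambda_{v}$. On tails she again follows the rule forever.
\item On heads she spends only $L$ turns at $v$, including the turn on which she arrives. Then she \emph{restarts}: she follows $R_{98}$ on $F_{v}$ forever, using $X_{3},\ldots,X_{100}$.
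\end{enumerate}

\section{Analysis}\label{ana}

For a fixed strategy with finitely many observations, $E(C)=\sum_{j\ge0}P(C>j)$ is a sum of nonnegative continuous functions of $p$, so it is lower semicontinuous. When bounding it above by a continuous function of $p$, we may therefore assume that every $p_{v}$ is positive. We make this assumption in all proofs of upper bounds.

Let $o_{v}$ be the expected number of turns that the cop spends at $v$, up to and including the capture. The gambler's position on each turn is independent of the past and of the cop's move, so
\begin{equation}\label{occ}
E(C)=\sum_{v}o_{v}\qquad\text{and}\qquad P(\text{the capture occurs at }v)=p_{v}o_{v}.
\end{equation}
For a rooted spanning forest $F$, define
\[
m_{v}=|\{w:w\succeq v\}|,\qquad c_{v}=\sum_{w\succeq v}p_{w},\qquad s_{v}=\prod_{x\prec v}(1-p_{x}).
\]
Thus $s_{v}$ is the probability that a cop who walks down to $v$ makes no capture before the turn on which she arrives. In that event we say that she \emph{reaches} $v$. Let $h_{j}$ denote the complete homogeneous symmetric polynomial of degree $j$, that is, the sum of all monomials of degree $j$ in its arguments.

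We first analyze the rule $R_{\infty}$, which has an unlimited supply of observations. For $n\ge2$ and positive $p$, its run is finite with probability $1$.

\begin{lem}\label{ideal}
If $n\ge2$ and $p$ is positive, then $R_{\infty}$ has $o_{v}=1$ for every $v$. In particular, $E(C)=n$.
\end{lem}

\begin{proof}
We have $Y\succeq v$ if and only if $X_{1}\preceq\cdots\preceq X_{j}\prec v\preceq X_{j+1}$ for some $j\ge0$, and this $j$ is unique. The vertices $x\prec v$ form a chain, so
\[
P(Y\succeq v)=c_{v}\sum_{j\ge0}h_{j}(p_{x}:x\prec v)=c_{v}\prod_{x\prec v}\frac{1}{1-p_{x}}=\frac{c_{v}}{s_{v}}.
\]
Hence the cop reaches $v$ with probability $c_{v}$. This is also the probability that the capture occurs at some $w\succeq v$. Subtracting the same quantity for each child of $v$ shows that the capture occurs at $v$ with probability $p_{v}$. Now apply (\ref{occ}).
\end{proof}

Next we find the exact cost of cutting off the run. Define the polynomials
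\[
\omega_{v}=s_{v}\,h_{t-1}(p_{x}:x\preceq v),\qquad f_{F}(p)=\frac1n\sum_{v}\omega_{v}(c_{v}-m_{v}p_{v}).
\]

\begin{lem}\label{cut}
If $n\ge2$ and $p$ is positive, then $R_{t}$ on $F$ has $E(C)=n(1+f_{F}(p))$.
\end{lem}

\begin{proof}
Run $R_{t}$ and $R_{\infty}$ with the same observations and the same positions of the gambler. They agree unless, for some $v$, we have $X_{1}\preceq\cdots\preceq X_{t}=v$ and the cop reaches $v$. This event has probability $p_{v}\omega_{v}$. Condition on it, and count turns starting with the arrival at $v$.

The rule $R_{t}$ takes $1/p_{v}$ turns on average. Under $R_{\infty}$, the calculation in Lemma \ref{ideal} shows that for $w\succ v$ we have $Y\succeq w$ with conditional probability $c_{w}/\prod_{v\preceq x\prec w}(1-p_{x})$. So the cop reaches $w$ with conditional probability $c_{w}$. The capture therefore occurs at each $w\succ v$ with probability $p_{w}$, and at $v$ with the remaining probability $1-c_{v}+p_{v}$. By (\ref{occ}), $R_{\infty}$ takes $m_{v}+(1-c_{v})/p_{v}$ turns on average.

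The difference is $c_{v}/p_{v}-m_{v}$. Multiply by $p_{v}\omega_{v}$, sum over $v$, and use Lemma \ref{ideal}.
\end{proof}

For the rest of this section, $n\ge4$ and $f_{F}$ is defined with $t=98$. Let $u$ be the uniform distribution, and put
\[
\delta=p-u,\qquad \Delta=\frac12\sum_{v}|\delta_{v}|,\qquad \eta=10^{-10}.
\]
The positive entries of $\delta$ sum to $\Delta$, and the negative entries sum to $-\Delta$. No strategy can gain anything at $p=u$, so we need to control $f_{F}$ to second order around that point.

\begin{lem}\label{err}
For every rooted spanning forest $F$ there is a vector $\ell\in[-\eta,\eta]^{V}$ such that $f_{F}(p)\le\ell\cdot\delta+\eta\Delta^{2}$ for every distribution $p$.
\end{lem}

\begin{proof}
Let $\gamma=t(2/3)^{t-1}$, which is less than $10^{-15}$ for $t=98$. Call a list of complex numbers \emph{light} if it can be split into two groups, in each of which the absolute values sum to at most $2/3$. On each group $|h_{j}|\le(2/3)^{j}$, so $|h_{t-1}|\le\gamma$ on a light list.

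First we show that $f_{F}(p)\le\gamma$ for every distribution $p$. A list of numbers in $[0,2/3]$ with sum at most $1$ is light. Indeed, if some entry is at least $1/3$, let it be the first group. Otherwise add entries to the first group until their sum reaches $1/3$ or none are left. Hence $\omega_{v}(c_{v}-m_{v}p_{v})\le\gamma$ unless $v\succeq y$ for a vertex $y$ with $p_{y}>2/3$.

There is at most one such $y$, and we claim that the terms with $v\succeq y$ have a nonpositive sum. Write $H_{j}=h_{j}(p_{x}:x\preceq y)$, and note that $H_{t-1}\ge p_{y}^{j}H_{t-1-j}$. For $v\succ y$, this gives
\begin{align*}
h_{t-1}(p_{x}:x\preceq v)&=\sum_{j=0}^{t-1}H_{t-1-j}\,h_{j}(p_{x}:y\prec x\preceq v)\\
&\le H_{t-1}\sum_{j\ge0}(3/2)^{j}(1/3)^{j}=2H_{t-1}.
\end{align*}
Also $s_{v}\le s_{y}/3$ and $c_{v}\le1/3$, so each of the $m_{y}-1$ terms with $v\succ y$ is at most $\omega_{y}/3$. The term for $y$ is $\omega_{y}\sum_{v\succ y}(p_{v}-p_{y})\le-(m_{y}-1)\omega_{y}/3$. This proves the claim, and so $f_{F}(p)\le\gamma$.

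Next let $q\in\mathbb{C}^{V}$ satisfy $\sum_{v}|q_{v}-1/n|\le1/15$. Since $n\ge4$, we can split $V$ into two sets of size at most $3n/5$. As $3/5+1/15=2/3$, every sublist of $q$ is light. At the point $q$ we also have $|s_{v}|\le e^{1/15}$ and $|c_{v}|\le\sum_{w}|q_{w}|\le16/15$. Using $m_{v}\le n$, we obtain
\[
|f_{F}(q)|\le\frac{32}{15}e^{1/15}\gamma\le3\gamma.
\]

Let $\ell$ be the gradient of $f_{F}$ at $u$. Cauchy's estimate gives $|\ell_{v}|\le45\gamma\le\eta$. Since $f_{F}(u)=0$, we may assume that $\Delta>0$. The polynomial $\zeta\mapsto f_{F}(u+\zeta\delta)$ has absolute value at most $3\gamma$ on the disk $|\zeta|\le1/(30\Delta)$, so its coefficient of $\zeta^{k}$ has absolute value at most $3\gamma(30\Delta)^{k}$. If $30\Delta\le1/2$, then summing over $k\ge2$ gives $f_{F}(p)-\ell\cdot\delta\le6\gamma(30\Delta)^{2}$. If $30\Delta>1/2$, then
\[
f_{F}(p)-\ell\cdot\delta\le\gamma+3\gamma(30\Delta)\le10\gamma(30\Delta)^{2}.
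\]
Both bounds are at most $9000\gamma\Delta^{2}\le\eta\Delta^{2}$.
\end{proof}

We now turn to the restart. Let $\ell^{0}$ and $\ell^{v}$ be the vectors that Lemma \ref{err} gives for $F_{0}$ and $F_{v}$. For the rest of this section, $s_{v}$ and $c_{v}$ refer to $F_{0}$. Define
\[
b_{v}=s_{v}(1-c_{v}),\qquad \rho_{v}=b_{v}\,p_{v}(1-p_{v})^{L}.
\]
The cop restarts at $v$ when $X_{1}=v$, $X_{2}\not\succeq v$, the coin shows heads, she reaches $v$, and her $L$ turns there all fail. This has probability $\lambda_{v}\rho_{v}$ and is independent of $X_{3},\ldots,X_{100}$. By Lemma \ref{cut}, restarting changes her expected remaining time from $1/p_{v}$ to $n(1+f_{F_{v}}(p))$. So the algorithm of Section \ref{alg} satisfies
\begin{equation}\label{total}
\frac{E(C)}{n}-1=f_{F_{0}}(p)+\sum_{v}\lambda_{v}b_{v}(1-p_{v})^{L}\delta_{v}+\sum_{v}\lambda_{v}\rho_{v}f_{F_{v}}(p).
\end{equation}

Let $\bar b_{v}$ and $\bar\rho_{v}$ be the values of $b_{v}$ and $\rho_{v}$ at $p=u$, and put
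\[
\varepsilon=(1-1/n)^{L}\ge(3/4)^{40}>10^{-5}.
\]
If $B$ is the component of $F_{0}$ that contains $v$, then
\begin{equation}\label{blow}
1\ge b_{v}\ge1-\sum_{x\prec v}p_{x}-c_{v}\ge1-\sum_{w\in B}p_{w}.
\end{equation}
In particular $\bar b_{v}\ge1/2$. Every partial derivative of $b_{v}$ lies in $[-1,0]$ on the set of distributions, so
\begin{equation}\label{blip}
|b_{v}-\bar b_{v}|\le\Delta.
\end{equation}
The derivative of $x(1-x)^{L}$ is $(1-x)^{L}-Lx(1-x)^{L-1}$. For $x\in[0,1]$ this is a difference of two binomial probabilities, so it lies in $[-1,1]$. Hence $|\rho_{v}-\bar\rho_{v}|\le|\delta_{v}|+\Delta/n$. Since also $\rho_{v}\le p_{v}$, we have
\begin{equation}\label{rlip}
\sum_{v}|\rho_{v}-\bar\rho_{v}|\le3\Delta\qquad\text{and}\qquad\sum_{v}\rho_{v}\le1.
\end{equation}

We choose the coins so that the part of (\ref{total}) that is linear in $\delta$ vanishes.

\begin{lem}\label{tune}
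There is $\lambda\in[0,1]^{V}$ such that every $w\in V$ satisfies $0.49\le\lambda_{w}\bar b_{w}\le0.5$ and
\[
\ell^{0}_{w}+\varepsilon\lambda_{w}\bar b_{w}+\sum_{v}\lambda_{v}\bar\rho_{v}\ell^{v}_{w}=0.495\,\varepsilon.
\]
\end{lem}

\begin{proof}
For $\lambda\in[0,1]^{V}$, define $\lambda'$ by
\[
\lambda'_{w}\bar b_{w}=0.495-\frac1\varepsilon\Big(\ell^{0}_{w}+\sum_{v}\lambda_{v}\bar\rho_{v}\ell^{v}_{w}\Big).
\]
The right side is within $2\eta/\varepsilon<0.005$ of $0.495$. Since $\bar b_{w}\ge1/2$, the continuous map $\lambda\mapsto\lambda'$ sends $[0,1]^{V}$ into itself. By Brouwer's theorem it has a fixed point, and any fixed point has both properties.
\end{proof}

Fix this $\lambda$, which does not depend on $p$. The next lemma shows that the rest of the middle term in (\ref{total}) is a gain for the cop. Put $g_{v}=(1-p_{v})^{L}/\varepsilon$.

\begin{lem}\label{gain}
For every distribution $p$, the sum $S=\sum_{v}\lambda_{v}\delta_{v}(b_{v}g_{v}-\bar b_{v})$ is at most $-\Delta^{2}/20$.
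\end{lem}

\begin{proof}
We have $g_{v}=(1-\frac{n}{n-1}\delta_{v})^{L}$. So $g_{v}\le e^{-L\delta_{v}}\le1$ when $\delta_{v}>0$, and $g_{v}\ge1+L|\delta_{v}|$ when $\delta_{v}<0$. By the Cauchy--Schwarz inequality, every $A\subseteq V$ satisfies
\begin{equation}\label{cs}
L\sum_{v\in A}\delta_{v}^{2}\ge10\Big(\sum_{v\in A}|\delta_{v}|\Big)^{2}.
\end{equation}

Suppose first that $\Delta\le1/4$. By (\ref{blip}) and Lemma \ref{tune}, $\lambda_{v}b_{v}\ge0.49-0.25=0.24$. By (\ref{blip}) again, a term of $S$ with $\delta_{v}>0$ is at most $\Delta\delta_{v}$, and a term with $\delta_{v}<0$ is at most $\Delta|\delta_{v}|-0.24L\delta_{v}^{2}$. Applying (\ref{cs}) to the negative entries gives $S\le2\Delta^{2}-2.4\Delta^{2}\le-\Delta^{2}/20$.

Now suppose that $\Delta>1/4$. We claim that there is a set $A$ with $\sum_{v\in A}|\delta_{v}|\ge1/4$ on which $\delta_{v}<0$ and $b_{v}\ge1/4$. If every component of $F_{0}$ has probability at most $3/4$, then by (\ref{blow}) we can take all $v$ with $\delta_{v}<0$. Otherwise some component $B$ has probability greater than $3/4$. There are at least $n/2$ vertices outside $B$, and their total probability is less than $1/4$. Thus $\sum_{v\notin B}\delta_{v}<-1/4$, and by (\ref{blow}) we can take all $v\notin B$ with $\delta_{v}<0$.

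We bound three parts of $S$ separately. Lemma \ref{tune} gives
\[
-\sum_{v}\lambda_{v}\bar b_{v}\delta_{v}\le0.01\Delta\le0.01.
\]
Since $xe^{-Lx}\le1/(eL)$,
\[
\sum_{\delta_{v}>0}\lambda_{v}b_{v}g_{v}\delta_{v}\le\frac{n}{eL}<0.04.
\]
Finally, $\lambda_{v}\ge0.49$, so the claim and (\ref{cs}) give
\[
\sum_{\delta_{v}<0}\lambda_{v}b_{v}g_{v}|\delta_{v}|\ge\frac{0.49}{4}\sum_{v\in A}\big(|\delta_{v}|+L\delta_{v}^{2}\big)\ge\frac{0.49}{4}\Big(\frac14+\frac{10}{16}\Big)>0.1.
\]
Hence $S<-0.05\le-\Delta^{2}/20$.
\end{proof}

\begin{thm}\label{main}
If $G$ is a connected $n$-vertex graph and $t\ge100$, then $\val_{t}(G)=n$. For $n\ge4$, the algorithm of Section \ref{alg} has $E(C)\le n(1-10^{-7}\Delta^{2})$ against every distribution $p$.
\end{thm}

\begin{proof}
The uniform gambler gives $\val_{t}(G)\ge n$. If $n\le3$, then some vertex is adjacent to all the others. The cop starts there, moves to $X_{1}$ and waits, which takes $\sum_{v}p_{v}/p_{v}=n$ turns on average.

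Let $n\ge4$. We bound the three terms of (\ref{total}). By Lemma \ref{err}, the first is at most $\ell^{0}\cdot\delta+\eta\Delta^{2}$. The second equals $\varepsilon\sum_{w}\lambda_{w}\bar b_{w}\delta_{w}+\varepsilon S$. For the third, Lemma \ref{err}, the bounds (\ref{rlip}) and the inequality $|\ell^{v}\cdot\delta|\le2\eta\Delta$ give
\[
\sum_{v}\lambda_{v}\rho_{v}f_{F_{v}}(p)\le\sum_{v}\lambda_{v}\rho_{v}\,\ell^{v}\cdot\delta+\eta\Delta^{2}\le\sum_{v}\lambda_{v}\bar\rho_{v}\,\ell^{v}\cdot\delta+7\eta\Delta^{2}.
\]
By Lemma \ref{tune}, the three linear parts add up to $0.495\,\varepsilon\sum_{w}\delta_{w}=0$. By Lemma \ref{gain},
\[
\frac{E(C)}{n}-1\le\Big(8\eta-\frac{\varepsilon}{20}\Big)\Delta^{2}\le-10^{-7}\Delta^{2}.\qedhere
\]
\end{proof}

\section{Fewer Observations}\label{few}

When $t$ is small, or the cop cannot choose where to start, we end the run at a repeated observation as well. The \emph{strict run rule} is defined like $R_{t}$, except that $N\le t$ is the largest index with $X_{1}\prec\cdots\prec X_{N}$.

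\begin{thm}\label{strict}
Let $t\ge2$, and suppose that every vertex of $G$ is within distance $r$ of the cop's starting vertex. The strict run rule on a breadth first search tree rooted at that vertex has
\[
E(C)\le n+\frac12+\frac{r}{e\,(t-1)!}
\]
against every distribution. On average it reads at most $e$ observations.
\end{thm}

\begin{proof}
Fix $v$. Let $\sigma_{j}$ be the elementary symmetric polynomial of degree $j$ in the numbers $p_{x}$ with $x\prec v$, and put $D=\sigma_{0}+\cdots+\sigma_{t-1}$. As in Lemma \ref{ideal}, $P(Y\succeq v)=c_{v}D$, so the cop reaches $v$ with probability $s_{v}c_{v}D$. For a child of $v$, the sum $D$ is replaced by $(1+p_{v})D-p_{v}\sigma_{t-1}$. By (\ref{occ}),
\[
p_{v}o_{v}=s_{v}c_{v}D-s_{v}(1-p_{v})(c_{v}-p_{v})\big((1+p_{v})D-p_{v}\sigma_{t-1}\big),
\]
which simplifies to
\[
o_{v}=s_{v}D\big(1+p_{v}(c_{v}-p_{v})\big)+s_{v}\sigma_{t-1}(1-p_{v})(c_{v}-p_{v}).
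\]
We have $s_{v}D\le\prod_{x\prec v}(1-p_{x}^{2})\le1$. With $a=\sum_{x\prec v}p_{x}\le1$, we also have
\[
s_{v}\sigma_{t-1}\le\frac{e^{-a}a^{t-1}}{(t-1)!}\le\frac{1}{e\,(t-1)!}.
\]
Now sum over $v$. The sum $\sum_{v}p_{v}(c_{v}-p_{v})$ equals $P(X_{1}\prec X_{2})$, which is at most $1/2$. The sum $\sum_{v}(c_{v}-p_{v})$ is the expected depth of $X_{1}$, which is at most $r$. This proves the bound.

The rule reads $X_{j+1}$ only if $X_{1}\prec\cdots\prec X_{j}$. By symmetry this has probability at most $1/j!$, and $\sum_{j\ge0}1/j!=e$.
\end{proof}

A connected $n$-vertex graph has radius at most $n/2$. So for large $n$, two observations give at most $1.184n$, three give at most $1.092n$, and five give at most $1.008n$. Next we show that one observation cannot give $(1+o(1))n$.

\begin{thm}\label{one}
Let $G$ be the tree on $n=4k$ vertices formed by attaching $k$ leaves to each end of a path on $2k$ vertices. If $k$ is sufficiently large, then $\val_{1}(G)>1.003n$.
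\end{thm}

\begin{proof}
Fix the cop's starting vertex and strategy. Some end $w$ of the path is at distance at least $k$ from her. Let $K$ be the set of leaves attached to $w$. Let $p^{*}$ be uniform on $V\setminus\{w\}$, and put $q=1/(n-1)$. For $y\in K$, let $p^{y}$ be the average of $p^{*}$ and the point mass at $y$.

The gambler chooses $y\in K$ uniformly at random, and then uses $p^{*}$ with probability $17/18$ and $p^{y}$ otherwise. We can generate the observation according to three cases.
\begin{enumerate}
\item With probability $17/18$, he uses $p^{*}$ and $X_{1}$ is drawn from $p^{*}$.
\item With probability $1/36$, he uses $p^{y}$ and $X_{1}$ is drawn from $p^{*}$.
\item With probability $1/36$, he uses $p^{y}$ and $X_{1}=y$.
\end{enumerate}
In the third case the cop cannot get to $y$ during the first $k$ turns. So the gambler survives $j\le k$ turns with probability at least $(1-q/2)^{j}$.

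The cop learns nothing during the game except that it has not ended, so she may as well choose her whole walk once she has seen $X_{1}$. In the first two cases this walk has the same distribution and is independent of $y$. Fix such a walk and a number $j\ge0$. Suppose that $x$ of its first $j$ turns are spent at $w$, and put $\xi=\min(1,x/k)$.

In the first case, the gambler survives $j$ turns with probability
\[
(1-q)^{j-x}\ge(1-q)^{j}(1+qx)\ge(1-q)^{j}(1+\xi/4).
\]
During these turns the walk visits at most $x$ vertices of $K$, so in the second case he survives with probability at least $(1-\xi)(1-q/2)^{j}$. The weighted sum of these two bounds is linear in $\xi$, so it is smallest at $\xi=0$ or $\xi=1$. It is therefore at least
\[
\frac{17}{18}(1-q)^{j}+\frac{1}{36}\min\Big\{\frac{17}{2}(1-q)^{j},\,(1-q/2)^{j}\Big\}.
\]

These bounds do not depend on the cop's strategy. Sum them over $j$, add the contribution of the third case, and divide by $n$. As $k\to\infty$, the resulting lower bound on $E(C)/n$ tends to
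\[
\frac{17}{18}+\frac1{36}\int_{0}^{\infty}\min\Big\{\frac{17}{2}e^{-s},\,e^{-s/2}\Big\}\,ds+\frac1{36}\int_{0}^{1/4}e^{-s/2}\,ds.
\]
The two integrals equal $32/17$ and $2(1-e^{-1/8})$, so this limit is
\[
1+\frac1{18}\Big(\frac{16}{17}-e^{-1/8}\Big)>1.0032.
\]
At least one of the distributions $p^{*}$ and $p^{y}$ does as well for the gambler as his random choice among them.
\end{proof}

\section{Comments}

The waiting time $10n$ was chosen so that the gain in Lemma \ref{gain} outweighs the variation in $b_{v}$. The run length $98$ was then chosen so that the error in Lemma \ref{err} is much smaller than this gain. Neither number was optimized. By Theorems \ref{main} and \ref{one}, the least $t$ such that $\val_{t}(G)=|V(G)|$ for every connected graph $G$ lies between $2$ and $100$. We have not determined it, and in particular we do not know whether two observations suffice.

The proof of Theorem \ref{main} needs the cop to start at a centroid. From an arbitrary start, Theorem \ref{strict} gives $n+1$ with $O(\log n/\log\log n)$ observations. We do not know whether a bounded number of observations gives $n+O(1)$ from every start.

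The strict run rule only moves away from the root, so Theorem \ref{strict} also holds for directed graphs in which every vertex can be reached from the start. The rule also applies when the gambler's distribution is secret but his positions are revealed after each turn. The cop stays at her starting vertex until the strict run of these positions ends, which takes at most $e$ turns on average, and then walks to her target. From any starting vertex, her expected capture time is at most $n+\frac12+e$.

\end{document}
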